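# Online Leader Selection for Collective Tracking: The Optimal Error-Halving Time up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Franchi and Robuffo Giordano, $N$ first-order agents hold a formation and track a velocity command known to one leader, who may be replaced every $T$ seconds. Their main result bounds the error inside one period. We determine what leader selection can achieve over many periods. Take a fixed connected undirected graph, a constant command, any positive gains $k_p,k_u$ and any $T$, and let every agent be eligible. We use an energy metric that no change of leader can increase. In this metric, the best worst-case time to halve the error is $1/(k_p\lambda_2)+\nu T$ up to universal constants, where $\lambda_2$ is the algebraic connectivity and $\nu\in[1,N]$ is explicit. A greedy rule attains this order, and so does a state-independent random rule in mean square. We also treat connected graphs that change between periods, provided $k_pT\Delta\le1$, where $\Delta$ bounds the degrees. Finally, on a fixed graph with $k_pT\le1$ and $k_uT\Delta\le1$, a rule that only passes the leadership between neighbors is optimal within a factor $O(\log N)$, and within a constant factor when $T$ is small enough.

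## I. Introduction

Migrating birds take turns at the head of a formation, and a team of robots can likewise pass the role of leader among its members. There is a quantitative reason to do so. A consensus network without a leader converges at a rate set by its algebraic connectivity $\lambda_2$. With a fixed leader $l$, the rate is set by the smallest eigenvalue $\lambda_{2,l}$ of the grounded Laplacian. In a network of $N$ agents with degrees at most $\Delta$, this eigenvalue is at most $\Delta/(N-1)$, however well connected the network is.

Franchi and Robuffo Giordano [1] introduced *online leader selection*, in which the leader is chosen again every $T$ seconds. Their main result [1, Prop. 2] bounds the tracking error between two selections by an exponential whose rate is $O(\lambda_{2,l}^3)$ for given gains. Their rule [1, Cor. 1] minimizes this bound. With Michieletto, they extended the approach to second-order agents [2], again through the spectrum associated with the current leader.

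Other works choose leader sets to optimize the convergence error [3] or the convergence rate [4]. Porfiri and Fiorilli [5] study a pinned node that moves through an oscillator network, under fast switching. Ron, Margaliot and Branicky [6] give a maximum principle for the best switching among consensus protocols. For planar formations on trees, Bautista Villar et al. [7] observe that the formation potential allows the leadership to be handed over at any time. Their guaranteed rate with a leader is $1/N$ times their leaderless one. To our knowledge, no earlier work determines the order of the best performance of online selection for a given graph and period.

Our contributions concern the model of [1], with a constant command.

1. On every fixed connected graph, for all gains and periods, we determine up to universal constants the least number of periods needed to halve the error in an energy metric, when all agents are eligible (Theorem 1). The answer involves $\lambda_2$ in place of $\lambda_{2,l}$.
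2. In the same setting, we compare the greedy rule with the best leader sequence for each individual initial state (Theorem 2).
3. We treat connected graphs that change arbitrarily between periods, when $k_pT\Delta\le1$. The bound has optimal order if also $k_uT\Delta\le1$ (Theorem 3).
4. For fixed graphs, we give a one-hop rule that needs no distributed estimation (Theorem 5). When $k_pT\le1$, it is optimal within $O(\log N)$ if $k_uT\Delta\le1$, and within a constant if $k_pT\lambda_2N\lceil\log_2N\rceil\le1$.

Several tools are borrowed. Bounding a greedy step by a random one is standard for subspace correction methods [8]. Lemma 3 is in the spirit of union bounds for products of projections [9]. Theorem 2 adapts the analysis of the pure greedy algorithm by DeVore and Temlyakov [10]. Section IV uses the maximal inequality of Rota and Stein [11], [12] and a dyadic splitting of Rademacher–Menshov type. There the leader acts as a moving trap for a random walk, much as in the search for an invisible drunk robber [13].

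Section II recalls the model and defines the quantities in our bounds. Section III determines the optimal performance, and Section IV gives the decentralized rule. Sections V and VI contain examples and conclusions.

## II. Modeling Of The Group And Preliminary Properties

Let $\mathcal G$ be a connected, undirected, unweighted graph on $N\ge2$ agents, with maximum degree $\Delta$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The graph is fixed, except in Theorem 3.

We write $|\cdot|$ for the Euclidean norm, $\delta_l$ for the $l$-th basis vector, and $S_l=I-\delta_l\delta_l^\top$. Deleting row and column $l$ of $L$ gives a positive definite matrix $M_l$ with smallest eigenvalue $\lambda_{2,l}$. To *pad* a matrix of this size means to restore row and column $l$ as zeros.

Let $l_k$ be the leader on $[t_k,t_{k+1})$, where $t_k=kT$. The agents have positions $p$, a desired shape $d$, and estimates $\hat u$ of a constant command $u_r$. Put $x=p-d-t\,u_r\mathbf 1$ and $z=\hat u-u_r\mathbf 1$. With gains $k_p,k_u>0$, the closed loop of [1] is

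$$
\dot x=z-k_pS_{l_k}Lx,\qquad \dot z=-k_uS_{l_k}Lz,\qquad z(t_k)=S_{l_k}z(t_k^-), \tag{1}
$$

and $x$ is continuous. The last equation says that the new leader learns $u_r$.

The state is $s=(x,z)$, with $x$ taken modulo multiples of $\mathbf 1$. We write $s_k=(x_k,z_k)=s(t_k^-)$, and $s_0$ is arbitrary. Proofs are written for one spatial coordinate. In the plane or in space, all quadratic forms are summed over the coordinates. The proofs carry over because the leader distributions used below do not depend on the state.

**Remark 1.** The errors of [1] are $e_p=x-x_l\mathbf 1$, $e_v=\dot x$ and $z$, and its squared metric is $(|e_p|^2+|e_v|^2)/k_n+|z|^2$. Its Proposition 2 requires $\lambda_{2,l}^2(4k_nk_pk_u-k_u^2)>1$ and gives, inside one period, a rate

$$\mu_l\le k_p\lambda_{2,l}/k_n\le4k_p^2k_u\lambda_{2,l}^3.$$

The exact rate with a fixed leader is $\min\{k_p,k_u\}\lambda_{2,l}$ [1, Prop. 1].

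That metric can increase at a handover. If $z=0$ and $x=\delta_m$, passing the leadership to $m$ raises $|e_p|^2$ from $1$ to $N-1$, while $|e_v|=O(k_p)$. For $N\ge3$ and small $k_p$ it is therefore not a common Lyapunov function, contrary to the comment after [1, Prop. 2]. This is why we use another metric.

**Property 1.** *Let $\theta>0$ and $R=(I+\theta L)^{-1}$, and let $R^{(l)}$ be $(I+\theta M_l)^{-1}$ padded. Then:*

1. $R^{(l)}=R-R\delta_l\delta_l^\top R/R_{ll}$;
2. $\max\{1/N,\,1/(1+\theta\Delta)\}\le R_{ll}\le1$;
3. $0\le R_{ml}\le\frac{\theta}{1+\theta}R_{ll}$ *for $m\ne l$.*

*Proof.* Item 1 is the block inversion formula. Item 2 follows from $\mathbf 1\mathbf 1^\top/N\preceq R\preceq I$ and $R_{ll}(R^{-1})_{ll}\ge1$.

For item 3, the matrix $R=\int_0^\infty e^{-t}e^{-t\theta L}dt$ has nonnegative entries. Let $h=R\delta_l$, and let $i$ maximize $h_i$ over $i\ne l$. Row $i$ of $(I+\theta L)h=\delta_l$ reads $h_i=\theta\sum_{j\sim i}(h_j-h_i)$. The terms with $j\neq l$ are nonpositive. Hence $h_i\le\theta(h_l-h_i)$ if $i$ is adjacent to $l$, and $h_i\le0$ otherwise. ∎

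Let $r_i$ be the $i$-th diagonal entry of $(I+2k_uTL)^{-1}$. Define

$$
\frac1\nu=\min_{|w|=1}\Big\{2k_uT\,w^\top Lw+\max_i\frac{w_i^2}{r_i}\Big\},\qquad 
\tau=\frac1{k_pT\lambda_2},\qquad \Gamma=\nu+\tau. \tag{2}
$$

The number $\nu$ is an effective size of the group on the time scale $T$. The next property shows that it can be computed by a semidefinite program.

**Property 2.** *With $\pi$ ranging over probability vectors,*

$$
1/\nu=\max_\pi\lambda_{\min}\big(2k_uTL+\operatorname{diag}(\pi_i/r_i)\big). \tag{3}
$$

*Moreover $N\min_ir_i\le\nu\le\sum_ir_i$. In particular,*

$$\max\{1,\,N/(1+2k_uT\Delta)\}\le\nu\le N,$$

*and $\nu=\sum_j(1+2k_uT\lambda_j)^{-1}$ on vertex-transitive graphs.*

*Proof.* Taking absolute values of the entries of $w$ does not increase $w^\top Lw$. In (2) and in the Rayleigh quotient for (3), we may thus set $w_i=\sqrt{q_i}$ with $q$ a probability vector. The two sides of (3) are then the min-max and the max-min of

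$$2k_uT\sum_{\{i,j\}\text{ edge}}\big(q_i+q_j-2\sqrt{q_iq_j}\big)+\sum_i\pi_iq_i/r_i .$$

This function is continuous, convex in $q$ and affine in $\pi$, on compact convex sets. The minimax theorem [14] gives (3).

The two bounds on $\nu$ follow by taking $w=\mathbf 1/\sqrt N$ in (2) and $\pi_i\propto r_i$ in (3). The rest follows from Property 1 and from the equality of all $r_i$ on a vertex-transitive graph. ∎

## III. Optimal Tracking Performance Under A Changing Leader

Fix $\eta\in(0,\frac12]$ and $0<\alpha\le4\eta^2k_pk_u\min_l\lambda_{2,l}$. Our metric is

$$
\|s\|^2=\alpha\,x^\top Lx+|z|^2, \tag{4}
$$

with inner product $\langle\cdot,\cdot\rangle$. It does not depend on the leader. Since $\lambda_{2,l}\ge N^{-2}$, by Cauchy–Schwarz along paths to $l$, one may always take $\eta=\frac12$ and $\alpha=k_pk_u/N^2$. The errors of [1] inherit any exponential rate of (4), because

$$|e_p|^2\le x^\top Lx/\lambda_{2,l},\qquad |e_v|\le|z|+k_p(2\Delta\,x^\top Lx)^{1/2}.$$

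Let $\Phi_l$ be the map $s_k\mapsto s_{k+1}$ when $l_k=l$. Put $A_l=e^{-k_pTS_lL}$, and let $B_l$ be $e^{-k_uTM_l}$ padded. Then $\Phi_l(x,0)=(A_lx,0)$, and the second component of $\Phi_l(x,z)$ is $B_lz$. Define the one-period decreases

$$
D_l(s)=\|s\|^2-\|\Phi_ls\|^2,
$$
$$
X_l(x)=x^\top Lx-(A_lx)^\top L(A_lx),\qquad Z_l(z)=|z|^2-|B_lz|^2 .
$$

Three lemmas prepare the main result. The first controls the coupling between $x$ and $z$.

**Lemma 1.** *Let $s=(x,z)$ and $s'$ be states, and write $\Phi_ls=(x^+,z^+)$.*

1. *Resets do not increase $\|s\|$. While $l$ leads, $\|s(t)\|$ decays at rate at least $(1-\eta)\min\{k_p,k_u\}\lambda_{2,l}$.*
2. $D_l(s)\ge(1-\eta)\big(\alpha X_l(x)+Z_l(z)\big)$.
3. $|\langle s',s-\Phi_ls\rangle|\le3\sqrt{D_l(s')D_l(s)}$.
4. $\alpha X_l(x^+)\le2D_l(s)$.

*Proof.* Represent $x$ with its $l$-th entry zero, which the flow preserves after the reset. Expand the other entries of $x$ and $z$ in an orthonormal eigenbasis of $M_l$. The state space splits orthogonally into the coordinate $z_l$ and $N-1$ invariant planes. The reset only annihilates $z_l$. This coordinate contributes $z_l^2$ to both $D_l$ and $Z_l$, and $z_l'z_l$ to the inner product in item 3.

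Consider the plane of an eigenvalue $\lambda$. Let $\xi$ be $\sqrt{\alpha\lambda}$ times the coefficient of $x$, and let $\zeta$ be the coefficient of $z$. The squared norm is $\xi^2+\zeta^2$, and

$$\dot\xi=-a\xi+b\zeta,\qquad\dot\zeta=-c\zeta,$$

where $a=k_p\lambda$, $c=k_u\lambda$ and $b=\sqrt{\alpha\lambda}\le2\eta\sqrt{ac}$. Item 1 follows from $b|\xi\zeta|\le\eta(a\xi^2+c\zeta^2)$.

Put $f=e^{-aT}$ and $g=e^{-cT}$. Then $\xi^+=f\xi+\beta\zeta$ and $\zeta^+=g\zeta$. By Cauchy–Schwarz,

$$\beta=b\int_0^Te^{-a(T-t)}e^{-ct}dt=\kappa\sqrt{(1-f^2)(1-g^2)}\quad\text{with }0\le\kappa\le\eta.$$

Set $\varphi=\sqrt{1-f^2}\,\xi$ and $\psi=\sqrt{1-g^2}\,\zeta$. The plane contributes $\varphi^2+\psi^2$ to $\alpha X_l+Z_l$. Its contribution to $D_l$ is

$$\varphi^2+\psi^2-2\kappa f\varphi\psi-\kappa^2(1-f^2)\psi^2\ge(1-\kappa)(\varphi^2+\psi^2),$$

where we used $2f\varphi\psi\le\varphi^2+f^2\psi^2$. This proves item 2.

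Its contribution to the inner product in item 3 is

$$\frac{\varphi'\varphi}{1+f}+\frac{\psi'\psi}{1+g}-\kappa\varphi'\psi .$$

This is at most $(1+\eta)(\varphi'^2+\psi'^2)^{1/2}(\varphi^2+\psi^2)^{1/2}$ in absolute value. Summing by Cauchy–Schwarz and applying item 2 gives item 3, since $(1+\eta)/(1-\eta)\le3$.

Finally, its contribution to $\alpha X_l(x^+)$ is $(f\varphi+\kappa(1-f^2)\psi)^2\le\varphi^2+\psi^2$. With item 2, this gives item 4. ∎

The second lemma shows that $\tau$ and $\nu$ describe the best decrease available in one period.

**Lemma 2.** *There are probability vectors $\pi^p,\pi^u$ such that, for all $x$ and $z$,*

$$
\sum_l\pi^p_lX_l(x)\ge\frac{x^\top Lx}{1+\tau},\qquad\sum_l\pi^u_lZ_l(z)\ge\frac{|z|^2}{1+\nu}. \tag{5}
$$

*Conversely, let $x^\star$ be a unit eigenvector of $L$ for $\lambda_2$, and let $z^\star$ be a minimizer in (2). For every $l$,*

$$
X_l(x^\star)\le\frac2\tau\,x^{\star\top}Lx^\star,\qquad Z_l(z^\star)\le\frac4\nu\,|z^\star|^2. \tag{6}
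$$

*Proof.* We use $\frac t{1+t}\le1-e^{-t}\le\min\{t,\frac{2t}{1+t}\}$ for $t\ge0$.

*Formation error.* Take $\theta=2k_pT$ in Property 1, and put $y=Lx$. Let $q$ be $x-x_l\mathbf 1$ with entry $l$ deleted. Then $X_l(x)=q^\top M_l(I-e^{-\theta M_l})q$, and $M_lq$ is $y$ with entry $l$ deleted. Hence

$$
\theta|y|^2\ \ge\ X_l(x)\ \ge\ \theta\,y^\top R^{(l)}y=\theta\Big(y^\top Ry-\frac{(Ry)_l^2}{R_{ll}}\Big). \tag{7}
$$

The left inequality gives the first part of (6), since $\theta\lambda_2=2/\tau$.

Put $\rho=1/(1+\theta\lambda_2)=\tau/(2+\tau)$. Since $y\perp\mathbf 1$, diagonalizing $L$ gives

$$
|Ry|^2\le\rho\,y^\top Ry,\qquad\theta\,y^\top Ry\ge(1-\rho)\,x^\top Lx. \tag{8}
$$

Choose $\pi^p_l=R_{ll}/\operatorname{tr}R$. Averaging (7) yields

$$
\sum_l\pi_l^pX_l(x)\ge\Big(1-\frac\rho{\operatorname{tr}R}\Big)(1-\rho)\,x^\top Lx. \tag{9}
$$

As $\operatorname{tr}R\ge1+\rho$, the coefficient is at least $(1-\rho)/(1+\rho)=1/(1+\tau)$.

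*Estimation error.* Now take $\theta=2k_uT$, so that $R_{ll}=r_l$. Put

$$\tilde Z_l(z)=z^\top(I-R^{(l)})z=\min_{w:\,w_l=0}\big\{|z-w|^2+\theta\,w^\top Lw\big\}.$$

The scalar inequalities give $\tilde Z_l\le Z_l\le2\tilde Z_l$. For $v=Rz$ we have $z-v=\theta Lv$, so Property 1 gives

$$\tilde Z_l(z)=|z-v|^2+\theta\,v^\top Lv+v_l^2/r_l .$$

Let $\pi^u$ attain (3). Then

$$\sum_l\pi^u_l\tilde Z_l(z)\ge|z-v|^2+\frac{|v|^2}\nu\ge\frac{|z|^2}{1+\nu}.$$

For the converse, put $h=z^\star_lR\delta_l/r_l$. It satisfies $h_l=z_l^\star$ and $h^\top(I+\theta L)h=(z^\star_l)^2/r_l$. Taking $w=z^\star-h$ in the minimum gives

$$\tilde Z_l(z^\star)\le2\theta\,z^{\star\top}Lz^\star+2(z_l^\star)^2/r_l\le2/\nu .\qquad∎$$

The third lemma passes from one period to arbitrary leader sequences.

**Lemma 3.** *Let $\Psi_l$ be finitely many linear contractions of a Euclidean space, and put $E_l(v)=\|v\|^2-\|\Psi_lv\|^2$. Suppose that $|\langle v',v-\Psi_lv\rangle|\le c\sqrt{E_l(v')E_l(v)}$ for all $l,v,v'$. Along every trajectory $v_{k+1}=\Psi_{l_k}v_k$,*

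$$
\begin{aligned}
|\langle v',v_0-v_K\rangle|&\le c\sqrt{\max_lE_l(v')}\ \sum_{k<K}\sqrt{E_{l_k}(v_k)}\\
&\le c\sqrt{K\max_lE_l(v')\,\big(\|v_0\|^2-\|v_K\|^2\big)} .
\end{aligned} \tag{10}
$$

*The hypothesis holds with $c=3$ for $\Phi_l$. It holds with $c=1$ for $B_l$, and for $A_l$ in the inner product $x^\top Lx'$.*

*Proof.* Write $v_0-v_K=\sum_k(v_k-\Psi_{l_k}v_k)$, apply the hypothesis to each term, and then use Cauchy–Schwarz. The case of $\Phi_l$ is Lemma 1. In the stated inner products, $A_l$ and $B_l$ are self-adjoint with spectrum in $[0,1]$, as the eigenbasis of $M_l$ shows. For such a map, $0\preceq I-\Psi\preceq I-\Psi^2$. Cauchy–Schwarz for the form $I-\Psi$ then gives $c=1$. ∎

Let $K^*$ be the least $K$ such that every $s_0$ admits a leader sequence with $\|s_K\|\le\|s_0\|/2$. The sequence may use any agents and may depend on $s_0$ in any way. The *greedy rule* is

$$
l_k\in\arg\min_{1\le l\le N}\|\Phi_ls_k\|. \tag{11}
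$$

It follows the principle of [1, Cor. 1], with the exact end-of-period error in the metric (4) as the cost.

**Theorem 1.** *For every connected graph and all $k_p,k_u,T>0$, the following hold in the metric (4).*

1. *The greedy rule gives $\|s_{k+1}\|^2\le\big(1-\frac1{6\Gamma}\big)\|s_k\|^2$. The same holds in conditional expectation if the leaders are drawn independently from a suitable state-independent distribution.*
2. *There is an initial state $s_0\ne0$ such that every leader sequence satisfies, for all $K$,*
$$\|s_K\|\ge\frac{\Gamma-6K}{\Gamma+6K}\,\|s_0\|.$$

*Consequently the optimal halving time satisfies*

$$
\frac1{18}\Big(\frac1{k_p\lambda_2}+\nu T\Big)\ \le\ K^*T\ \le\ 10\Big(\frac1{k_p\lambda_2}+\nu T\Big). \tag{12}
$$

*Proof.* Take $\pi=\big((1+\tau)\pi^p+(1+\nu)\pi^u\big)/(2+\Gamma)$. The forms $X_l$ and $Z_l$ are nonnegative, and $\Gamma\ge1$. Lemma 1 and (5) therefore give

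$$\max_lD_l(s)\ge\sum_l\pi_lD_l(s)\ge\frac{\|s\|^2}{2(2+\Gamma)}\ge\frac{\|s\|^2}{6\Gamma}.$$

This is item 1.

For item 2, note that $\min\{2/\tau,4/\nu\}\le6/\Gamma$. If the minimum is $2/\tau$, start from $(x^\star,0)$ and let $v_k=x_k$, which evolves by the maps $A_l$. Otherwise start from $(0,z^\star)$ and let $v_k=z_k$, which evolves by the maps $B_l$. Let $\omega=\|v_K\|/\|v_0\|\le1$, in the corresponding norm of Lemma 3. In both cases $\|s_K\|\ge\omega\|s_0\|$. By (6) and (10) with $v'=v_0$,

$$1-\omega\le\frac{\langle v_0,v_0-v_K\rangle}{\|v_0\|^2}\le\sqrt{\frac{6K}\Gamma(1-\omega^2)} .$$

Thus $1-\omega\le(6K/\Gamma)(1+\omega)$, which is item 2.

By item 2, halving requires $K\ge\Gamma/18$. By item 1, $\lceil6\Gamma\ln4\rceil\le10\Gamma$ periods suffice. ∎

The result can also be read as a rate with prefactor one, the form used in [1]. Let $\mu^*(T)$ be the largest $\mu$ such that $\min_l\|\Phi_ls\|\le e^{-\mu T}\|s\|$ for all $s$. The greedy rule attains this rate.

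**Corollary 1.** *For all $T>0$,*

$$\mu^*(T)\ge\max\Big\{\frac1{12\,\Gamma T},\ (1-\eta)\min\{k_p,k_u\}\max_l\lambda_{2,l}\Big\}.$$

*For a fixed graph, gains and metric,*

$$(1-\eta)\Big(1-\frac1N\Big)k_p\lambda_2\le\liminf_{T\to0}\mu^*(T)\le\limsup_{T\to0}\mu^*(T)\le k_p\lambda_2 .$$

*Proof.* The first claim combines Theorem 1 with item 1 of Lemma 1. By (6), the state $(x^\star,0)$ gives $e^{-2\mu^*T}\ge1-2k_pT\lambda_2$, which proves the upper limit.

As $T\to0$, the coefficient in (9) is $(1-1/N)\,2k_pT\lambda_2\,(1+o(1))$, and $\pi^p$ tends to the uniform distribution. Since $Z_l(z)\ge z_l^2$, we also have $\sum_l\pi^p_lZ_l(z)\ge(1/N-o(1))|z|^2$. Averaging item 2 of Lemma 1 over $\pi^p$ proves the lower limit. ∎

Since $\eta$ may be arbitrarily small, fast selection recovers the leaderless rate up to the factor $1-1/N$, whatever $k_u$ is.

Theorem 1 concerns the worst initial state. The greedy rule also competes with the best sequence for each given state.

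**Theorem 2.** *Let any leader sequence take $s_0$ to $s_K^\circ$ in $K\ge1$ periods. The greedy trajectory from $s_0$ satisfies, for all $k$,*

$$\|s_k\|\le\max\Big\{2\|s_K^\circ\|,\ \Big(1+\frac k{3K}\Big)^{-1/26}\|s_0\|\Big\}.$$

*Proof.* Normalize $\|s_0\|=1$ and suppose $\|s_k\|>2\|s_K^\circ\|$. The same inequality then holds at every $j\le k$. Put

$$a_j=\|s_j\|^2,\qquad g_j=a_j-a_{j+1}=\max_lD_l(s_j),\qquad b_j=\sqrt K+\sum_{i<j}\sqrt{g_i}.$$

Apply (10) with $v'=s_j$ to both trajectories:

$$a_j=\langle s_j,s_j-s_0\rangle+\langle s_j,s_0-s_K^\circ\rangle+\langle s_j,s_K^\circ\rangle\le3b_j\sqrt{g_j}+a_j/2 .$$

Hence $a_j\le6b_j\sqrt{g_j}$. With $\epsilon_j=\sqrt{g_j}/b_j$, this gives $a_{j+1}\le a_je^{-\epsilon_j/6}$, while $b_{j+1}\le b_je^{\epsilon_j}$. So $a_j^6b_j\le\sqrt K$, and

$$g_j\ge\frac{a_j^2}{36b_j^2}\ge\frac{a_j^{14}}{36K}.$$

For $j<k$ we obtain $a_{j+1}^{-13}\ge a_j^{-13}(1+13g_j/a_j)\ge a_j^{-13}+1/(3K)$. Summing over $j$ finishes the proof. ∎

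Thus, if some sequence reaches relative error $\varepsilon$ in $K$ periods, the greedy rule reaches $2\varepsilon$ in $C(\varepsilon)K$ periods. The constant is large, but it does not depend on the graph, the gains, $T$ or the state.

We now let the graph vary. The metric (4) depends on the graph, so we replace it, using $\Pi=I-\mathbf 1\mathbf 1^\top/N$.

**Theorem 3.** *Let the graph be constant on each period and change arbitrarily between periods. Suppose that each graph has degrees at most $\Delta$ and algebraic connectivity at least $\lambda>0$, and that $k_pT\Delta\le1$. Put*

$$V(s)=\frac{k_p\lambda}{128NT}\,|\Pi x|^2+|z|^2 .$$

*Choosing $l_k$ to minimize $V(s_{k+1})$, which needs no knowledge of future graphs, gives*

$$V(s_{k+1})\le\Big(1-\min\Big\{\frac{k_pT\lambda}{16},\frac1{4N}\Big\}\Big)V(s_k).$$

*Hence $\sqrt V$ halves in $O(N+1/(k_pT\lambda))$ periods. If also $k_uT\Delta\le1$, no rule has a better worst-case order, even on a constant graph with $\lambda_2=\lambda$.*

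*Proof.* Fix a period and put $h=k_pT$. Each $A_l$ is row-stochastic. We first find a distribution whose average of the $A_l$ is doubly stochastic.

Let $C_l(t)=e^{-tS_lL}S_l$. This is $e^{-tM_l}$ padded, so it is symmetric. Entry $i$ of $\mathbf 1-C_l(t)\mathbf 1$ is the probability that the random walk with generator $-L$, started at $i$, visits $l$ by time $t$. Let $H_{il}$ be the average of this probability over $t\in[0,h]$. Integrating $\frac d{dt}(e^{-tS_lL})^\top\mathbf 1=-LC_l(t)\mathbf 1$ gives

$$A_l^\top\mathbf 1=\mathbf 1+hLH\delta_l .$$

We have $H=I+F$, where $F$ is nonnegative with zero diagonal. The walk makes at most $\Delta t$ jumps in expectation by time $t$, so the row sums of $F$ are at most $h\Delta/2\le\frac12$. Thus $w\mapsto\mathbf 1-Fw$ is a contraction of $[\frac12,1]^N$ into itself in the maximum norm. Its fixed point satisfies $Hw=\mathbf 1$. For $\pi=w/\sum_iw_i$, we get $\pi_l\ge1/(2N)$, and $\sum_l\pi_lA_l$ is doubly stochastic.

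For $A=A_l$, row-stochasticity gives

$$(Ax)_i^2=\sum_jA_{ij}x_j^2-\sum_{j<m}A_{ij}A_{im}(x_j-x_m)^2 .$$

Entrywise, $A\ge e^{-h\Delta}\big(I+h(\Delta I-S_lL)\big)$. Hence $A_{ii}A_{ij}\ge he^{-2}\ge h/8$ whenever $i\ne l$ and $j\sim i$. Every edge has an endpoint other than $l$. Put $\epsilon=h\lambda/16\le1$. Summing over $i$ and averaging over $l$ gives, for $x\perp\mathbf 1$,

$$\sum_l\pi_l|A_lx|^2\le|x|^2-\tfrac h8\,x^\top Lx\le(1-2\epsilon)|x|^2 .$$

The contribution of $z$ to $x^+$ is $\int_0^TC_l(k_p(T-t))\,C_l(k_ut)z\,dt$, whose norm is at most $T|z|$. By Young's inequality,

$$\sum_l\pi_l|\Pi x^+|^2\le(1+\epsilon)(1-2\epsilon)|x|^2+\Big(1+\frac1\epsilon\Big)T^2|z|^2\le(1-\epsilon)|x|^2+\frac{2T^2}\epsilon|z|^2 .$$

Also $\sum_l\pi_l|B_lz|^2\le(1-\frac1{2N})|z|^2$, since $Z_l(z)\ge z_l^2$. The weight in $V$ equals $\epsilon/(8NT^2)$. So the claimed decrease holds on average over $\pi$, and hence for the minimizing leader.

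For the last claim, take a constant graph. From $(0,z^\star)$, the argument of Theorem 1 gives $|z_K|\ge(\nu-4K)/(\nu+4K)$. Halving then needs $K\ge\nu/12\ge N/36$. From $(x^\star,0)$, (6) and (10) give $|\Pi x_K|\ge x^{\star\top}x_K\ge1-\sqrt{2K/\tau}$. Halving then needs $K\ge\tau/8$. ∎

**Remark 2.** As in [1], the command may jump at selection times. A jump of size $\gamma$ adds at most $\gamma\sqrt N$ to $\|s\|$ or to $\sqrt V$. Our upper bounds apply between jumps.

## IV. Decentralized Handover Between Neighboring Agents

The greedy rule uses the whole state. The random rule does not, but it must be able to deliver $u_r$ to any agent. We now impose the restriction of [1, Sec. IV] that the leadership moves only between neighbors.

> **Algorithm 1: Leader Rotation Along A Spanning Tree**
>
> 1. Before the task, fix a spanning tree. Each agent orders its tree neighbors cyclically.
> 2. At each $t_k$ with $k\ge1$, the leader takes the tree neighbor that follows, in its order, the one from which it received the leadership. The first leader takes any tree neighbor.
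> 3. It sends $u_r$ to that neighbor, which becomes the leader.

The algorithm sends one message per period and estimates no eigenvalue or error norm. The leadership walks around the tree, crossing each edge once in each direction. So consecutive leaders differ, and every agent leads in any $2N-2$ consecutive periods. We use only these two facts.

The first fact controls the formation error.

**Lemma 4.** *For all $l\neq m$ and all $x$,*

$$X_l(x)+X_m(x)\ge\sigma\,x^\top Lx,\qquad\sigma=\frac2{(1+2k_pT)(2+\tau)} .$$

*Proof.* Take $\theta=2k_pT$, and use the inner product defined by $R$. By item 3 of Property 1, the unit vectors $\delta_l/\sqrt{R_{ll}}$ and $\delta_m/\sqrt{R_{mm}}$ have inner product $c\in[0,\frac\theta{1+\theta}]$. The sum of the orthogonal projections onto them has norm $1+c$. Hence

$$\frac{(Ry)_l^2}{R_{ll}}+\frac{(Ry)_m^2}{R_{mm}}\le(1+c)\,y^\top Ry .$$

Now (7) and (8) give $X_l(x)+X_m(x)\ge\frac{1-\rho}{1+\theta}\,x^\top Lx$, as claimed. ∎

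The second fact controls the estimation error. Put $P=e^{-k_uTL}$. We recall a classical result, with Rota's short proof.

**Theorem 4 (Maximal inequality [11], [12]).** *For all $w$, we have $\sum_i\sup_{k\ge0}(P^kw)_i^2\le4|w|^2$.*

*Proof.* Let $(Y_k)$ be the Markov chain with symmetric transition matrix $Q=e^{-k_uTL/2}$ and uniform initial law. By reversibility,

$$m_k=(Q^kw)_{Y_k}=\mathbb E[w_{Y_0}\mid Y_k,Y_{k+1},\dots]$$

is a reversed martingale. Moreover $\mathbb E[m_k\mid Y_0]=(P^kw)_{Y_0}$. Jensen's inequality and Doob's $L^2$ inequality give the claim. ∎

Call a matrix a *sampling matrix* if its rows are $\delta_i^\top P^{n_i}$, for distinct agents $i$ and integers $n_i\ge0$. By Theorem 4, its operator norm is at most $2$. Put $J=\lceil\log_2N\rceil$.

**Lemma 5.** *If every agent occurs among $l_0,\dots,l_{W-1}$, then $|z_W|^2\le\big(1-\frac1{64J}\big)|z_0|^2$.*

*Proof.* Normalize $|z_0|=1$, and let $w$ be the vector of absolute values of the entries of $z_0$. For each agent $i$, choose $k_i<W$ with $l_{k_i}=i$. Label the agents $0,\dots,N-1$ so that $k_i$ increases with $i$. Entrywise, $0\le B_l\le PS_l\le P$, because $B_l$ counts only the paths of the random walk that avoid $l$.

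*Step 1: sampling the free evolution.* Let $v=P^Ww$. Since $|z_W|\le|v|$, we may assume $|v|^2>63/64$. As $0\preceq P\preceq I$, this gives $|w-v|^2\le1-|v|^2<1/64$.

Let $U$ be the sampling matrix with rows $\delta_i^\top P^{k_i}$. Telescoping in each coordinate gives

$$|Uv-v|\le\sum_{k<W}|P^k(I-P)v|\le W|(I-P)P^Ww|\le|w-v| .$$

The last step uses $W(1-t)t^W\le1-t^W$ on $[0,1]$. Therefore

$$|Uw-w|\le|U(w-v)|+|Uv-v|+|v-w|\le4|w-v|<\tfrac12,$$

and $|Uw|\ge\frac12$.

*Step 2: weakening the resets.* Let $\varepsilon=1/(4J)$ and $w^{(0)}=w$. If $k=k_i$, put

$$a_i=w_i^{(k)},\qquad w^{(k+1)}=P\big(w^{(k)}-\varepsilon a_i\delta_i\big).$$

For all other $k$, put $w^{(k+1)}=Pw^{(k)}$. By induction, $w^{(k)}$ dominates the absolute values of the entries of $z_k$. Step $k_i$ lowers the squared norm by at least $(2\varepsilon-\varepsilon^2)a_i^2$, and no step raises it. Hence

$$
|z_W|^2\le1-\varepsilon|a|^2. \tag{13}
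$$

Unrolling the recursion gives $(I+\varepsilon G)a=Uw$. Here $G_{ij}=(P^{k_i-k_j})_{ij}$ for $j<i$, and $G_{ij}=0$ otherwise.

*Step 3: bounding $G$.* Group the pairs $j<i$ by the highest binary digit in which they differ. This writes $G$ as a sum of $J$ matrices. Each consists of blocks with disjoint row sets and disjoint column sets, one block for each common prefix.

In a block, every column label is smaller than every row label. So some integer $m$ satisfies $k_j\le m\le k_i$ throughout the block, and its entries are

$$G_{ij}=\big(\delta_i^\top P^{k_i-m}\big)\big(\delta_j^\top P^{m-k_j}\big)^\top .$$

The block is a sampling matrix times the transpose of another, so its norm is at most $4$. Thus $G$ has norm at most $4J$.

It follows that $|a|\ge|Uw|/2\ge\frac14$, and (13) proves the lemma. ∎

**Theorem 5.** *Let the graph be fixed and connected, and let $k_p,k_u,T>0$. Suppose that consecutive leaders differ and that every agent leads in any $W$ consecutive periods. Then*

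$$\|s_{k+W}\|^2\le\Big(1-\frac1\Xi\Big)\|s_k\|^2,\qquad\Xi=1+128J+\frac8{\sigma W}.$$

*In particular, Algorithm 1 halves $\|s\|$ from every state within*

$$
516\,NJ+8(1+2k_pT)(2+\tau) \tag{14}
$$

*periods. When $k_pT\le1$, this number is $O(K^*\log N)$ if $k_uT\Delta\le1$, and it is $O(K^*)$ for every $k_u$ if $k_pT\lambda_2NJ\le1$. The implied constants are universal.*

*Proof.* It suffices to take $k=0$. Put $g_j=D_{l_j}(s_j)$ and $\Lambda=\sum_{j<W}g_j=\|s_0\|^2-\|s_W\|^2$. Item 2 of Lemma 1 and Lemma 5 give

$$2\Lambda\ge|z_0|^2-|z_W|^2\ge|z_0|^2/(64J).$$

For $1\le j<W$, Lemma 4 and items 2 and 4 of Lemma 1 give

$$\sigma\alpha\,x_j^\top Lx_j\le\alpha X_{l_{j-1}}(x_j)+\alpha X_{l_j}(x_j)\le2g_{j-1}+2g_j .$$

Also $\|s_W\|^2\le\|s_j\|^2\le\alpha\,x_j^\top Lx_j+|z_0|^2$. Averaging over these $W-1\ge W/2$ values of $j$ yields

$$\|s_W\|^2\le\Big(\frac8{\sigma W}+128J\Big)\Lambda=(\Xi-1)\Lambda .$$

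This is the first claim.

Halving takes at most $W\lceil\Xi\ln4\rceil\le2W\Xi$ periods. For $W=2N-2$, this is at most (14). If $k_pT\le1$, then (14) is $O(NJ+\tau)$. The condition $k_uT\Delta\le1$ gives $N\le3\nu$, and the condition $k_pT\lambda_2NJ\le1$ gives $NJ\le\tau$. Comparison with (12) finishes the proof. ∎

**Remark 3.** Some restriction on $T$ is needed for any one-hop rule to be nearly optimal. On a ring with $k_uT=N$ and $k_pT=N^2$, Property 2 and (12) give $K^*=O(\sqrt N)$. For $N/4$ periods, a one-hop sequence stays in the half of the ring around its given first leader. Let $z$ be a half sine wave supported on the other half. Every leader used has $z_l=0$, so

$$Z_l(z)\le2k_uT\,z^\top Lz=O(1/N)\,|z|^2.$$

Lemma 3, applied to these leaders, shows that halving from $(0,z)$ takes $\Omega(N)$ periods.

## V. Analytical Examples

With a fixed leader $l$, the slowest mode of $M_l$ forces a worst-case halving time of at least $\ln2/(k\lambda_{2,l})$, where $k=\min\{k_p,k_u\}$. The table compares this with (12), evaluated by Property 2. Entries are orders of magnitude. The expanders have bounded degree and $\lambda_2$ bounded away from zero.

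| Graph | Any fixed leader, at least | Optimal online selection |
|---|---|---|
| Expander, $k_uT\le1$ | $N/k$ | $1/k_p+NT$ |
| Ring, $k_uT\le1$ | $N^2/k$ | $N^2/k_p+NT$ |
| Complete graph | $1/k$ | $1/(k_pN)+T+\min\{NT,1/k_u\}$ |

On expanders with fixed gains and $T\le1/(NJ)$, Algorithm 1 halves the error in time $O(1)$. Every fixed leader needs time $\Omega(N)$ in the worst case, and the rate certified by [1, Prop. 2] is $O(N^{-3})$. On a ring, selection can compensate for a slow estimator, but the worst-case halving time remains at least of order $N^2/k_p$.

## VI. Conclusions And Future Works

For the first-order model of [1] on a fixed connected graph, with all agents eligible, the optimal halving time in the metric (4) has order $1/(k_p\lambda_2)+\nu T$. The first term is the relaxation time of the leaderless formation. The second is the time needed to spread the command. The greedy rule attains this order, and rotation along a spanning tree attains it when the period is short enough.

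Our lower bounds concern the halving time. They do not exclude better asymptotic exponents with large prefactors. We also do not know whether one-hop rules can avoid the factor $\log N$ in the whole range $k_pT\le1$, $k_uT\Delta\le1$. One-hop handover on changing graphs and the second-order model of [2] remain to be treated.
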